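\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{GDSW preconditioners for high-order finite elements on irregular partitions in two and three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Condition number bounds are proved for two-level additive Schwarz preconditioners with Generalized Dryja--Smith--Widlund (GDSW) coarse spaces on irregular partitions of quasi-uniform meshes in two and three dimensions. They cover diffusion and compressible elasticity with Dirichlet conditions. For constant coefficients and $\PP_k$ or $\QQ_k$ elements, the bound is explicit in the degree $k$ and needs no assumption on the shape of the subdomains. In three dimensions, if the subdomains have diameter at most $H$, volume of order $H^3$, and $O((H/h)^2)$ boundary elements, one layer of overlap gives $\kappa\lesssim (H/h)^{4/3}+(H/h)\log k$, and the exponent $4/3$ is sharp. For $\QQ_k$ elements on John subdomains of comparable diameter, a degree-explicit bound is proved that is independent of coefficient jumps between subdomains, with no assumption on faces and edges. Two features of the planar theory are shown to fail in three dimensions. On John subdomains, the condition number can grow like $(H/h)^{1-\varepsilon}$ even with generous overlap. With coefficient jumps, equidistant nodes can lead to a condition number of order $k/\log k$ on cubic subdomains, where Gauss--Lobatto nodes give $O(\log k)$.
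\end{abstract}

\noindent\textbf{Key words.} domain decomposition, overlapping Schwarz preconditioners, GDSW, irregular subdomains, John domains, high-order finite elements

\smallskip
\noindent\textbf{MSC codes.} 65N55, 65N30, 65F08

\section{Introduction}

The GDSW coarse space \cite{DKWa,DKWb}, which goes back to \cite{DSW}, needs no coarse mesh. Its basis is obtained by restricting the null space of the differential operator to the vertices, edges, and faces of the interface, and extending these values with minimal energy. The space and its reduced variant RGDSW \cite{DW17} can therefore be built on whatever partition a tool such as METIS \cite{KK} returns. The convergence theory covers much less than this.

In the plane, Dohrmann, Klawonn, and Widlund \cite{DKWa} proved a bound of the form $C(1+H/\delta)(1+\log(H/h))^2$ for linear elements on John subdomains, uniformly in coefficient jumps. Here $H$ is the subdomain diameter, $h$ the mesh size, and $\delta$ the overlap. Further planar results on irregular subdomains are in \cite{KRW,DW12}. The difficulties in three dimensions are discussed by Widlund \cite{Wid}, and a coarse space for lowest-order virtual elements on irregular three-dimensional decompositions was recently proposed in \cite{AAAC}.

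For high-order elements and a standard coarse space, bounds independent of the degree $k$ are due to Pavarino \cite{Pav} and to Sch\"oberl et al.\ \cite{SMPZ}. Polylogarithmic bounds for substructuring of spectral elements are given in \cite{PW,Cas}. Our starting point is the work of Bevilacqua, Klawonn, Lanser, and Wasiak \cite{BKLW2}. For $\PP_k$ and $\QQ_k$ elements on shape-regular planar subdomains, they give the GDSW bound $C(1+H/\delta)(1+\log(H/h))(1+\log(Hk^2/h))$. Their experiments use one layer of overlap and include METIS partitions. The sequel \cite{BKLW3} treats three-dimensional diffusion and elasticity numerically and leaves the analysis open.

We prove two general estimates, Theorems~\ref{thm:A} and~\ref{thm:B}, for quasi-uniform meshes in dimension $d=2,3$ and Dirichlet boundary conditions. In both, the geometry enters through an explicit weight function. With one layer of overlap they have the following consequences.
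\begin{itemize}
\item Let the coefficients be constant. Suppose only that every subdomain has volume of order $H^d$ and $O((H/h)^{d-1})$ boundary elements. The subdomains need not even be connected. Then
\[
\kappa\lesssim \Bigl(\frac Hh\Bigr)^{4/3}+\frac Hh\log k\quad(d=3),\qquad
\kappa\lesssim \frac Hh\Bigl(1+\log\frac{Hk}{h}\Bigr)\quad(d=2).
\]
For fixed $k$, both bounds are sharp.
\item Let the coefficients jump arbitrarily between John subdomains of comparable diameter. Suppose that every ball of radius $r\in[h,H]$ meets $O((r/h)^{d-1})$ elements at the interface. Then $\kappa\lesssim (H/h)(1+\log k)$ for $\QQ_k$ elements with Gauss--Lobatto nodes, whatever the number and shape of the faces and edges. For simplicial elements of fixed degree, $\kappa\lesssim H/h$.
\end{itemize}
Linear growth in $H/h$ already occurs for regular subdomains with a standard coarse space \cite{Bre}. To our knowledge, these are the first GDSW bounds for irregular subdomains in three dimensions, even for $k=1$, and the first there that are explicit in $k$.

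We also show that the planar results do not carry over verbatim. No bound that is polylogarithmic in $H/h$ holds for generous overlap on three-dimensional John subdomains. Moreover, the choice of nodes becomes essential when the coefficients jump: equidistant nodes, as in \cite{BKLW2}, can cost a factor $k/\log k$, whereas the Gauss--Lobatto nodes of \cite{BKLW3} do not.

The proofs avoid edge and face lemmas for whole subdomains. We lift all interface values at once and estimate the lifting by a trace inequality for measures of Kato type, a classical tool for Schr\"odinger operators; see \cite{AS}. For constant coefficients, the coarse values are averages at scale $H$, as in the analysis of aggregation methods \cite{BV}. For jumping coefficients, they are least squares fits with respect to a measure obtained by moving the cost of the lifting onto the interface. Cutoffs built from quotients of distances are familiar from \cite{DSW,DW12}.

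Section~\ref{sec:model} fixes the problems and discretizations, and Section~\ref{sec:gdsw} the preconditioners. The upper bounds are stated and proved in Section~\ref{sec:upper}, and the lower bounds in Section~\ref{sec:lower}.

\section{Model problem}\label{sec:model}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope with a conforming mesh of simplices, or of quadrilaterals or hexahedra. Elements are closed, and $h$ is their maximal diameter. Each element $K$ is the image of the reference simplex or of $[0,1]^d$ under an affine or multilinear map $F_K$, respectively. We assume that the maps $F_K/h$ are uniformly bi-Lipschitz.

The elements are divided in an arbitrary way into $N\ge2$ nonempty sets. The subdomain $\Omega_i$ is the interior of the union of the $i$th set. We write
\[
H:=\max_i\diam\Omega_i,\qquad \Gamma:=\bigcup_i\partial\Omega_i,\qquad
\Gamma_t:=\{x\in\Omega:\dist(x,\Gamma)\le t\}.
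\]
Note that $\Gamma$ contains $\partial\Omega$. With constants $\rho_i>0$, we consider $a(u,v)=\sum_i\rho_i\,a_i(u,v)$ on $H^1_0(\Omega)$ or $H^1_0(\Omega)^d$, where
\[
a_i(u,v)=\int_{\Omega_i}\nabla u\cdot\nabla v\dd x
\quad\text{or}\quad
a_i(u,v)=\int_{\Omega_i}2e(u):e(v)+\xi_i\operatorname{div}u\operatorname{div}v\dd x .
\]
Here $e(u)$ is the symmetric gradient and $0\le\xi_i\le\xi_{\max}$. The null space $\NN$ consists of the constants for diffusion and of the rigid body motions for elasticity. Scalar constructions are applied to vector fields componentwise.

\subsection{High-order finite element discretization}

Let $V$ be the conforming space of degree $k\ge1$ with zero boundary values. We admit three families:
\begin{itemize}
\item $\PP_k$ elements with equidistant nodes,
\item $\QQ_k$ elements with equidistant nodes,
\item $\QQ_k$ elements with Gauss--Lobatto nodes.
\end{itemize}
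An \emph{entity} $\sigma$ is a vertex, or a relatively open edge or face, on the boundary of an element. We denote by $\nu_\sigma$ the probability measure on $\sigma$ induced by Lebesgue measure on the reference entity. The lowest-order nodal interpolant is $I_1$. It reproduces affine functions.

\section{Overlapping Schwarz method with GDSW coarse spaces}\label{sec:gdsw}

Let $h\le\delta\le H$. The overlapping subdomain $\Omega_i'$ is a union of elements that contains every $K$ with $\dist(K,\Omega_i)\le\delta-h$. \emph{One layer of overlap} means that $\delta=h$ and that $\Omega_i'$ consists exactly of the elements touching $\overline\Omega_i$. Let $V_i\subset V$ be the functions that vanish outside $\Omega_i'$, and assume that no element lies in more than $N_c$ of the $\Omega_i'$. For one layer of overlap, $N_c$ is bounded by the mesh regularity alone.

The entities in $\Gamma\setminus\partial\Omega$ are grouped into \emph{components} $P$, in such a way that all entities of a component belong to the closures of the same subdomains. The usual vertices, edges, and faces of a partition are an example. We count $\partial\Omega$ as one more component.

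A function in $V$ is discrete harmonic if it is $a$-orthogonal to all functions in $V$ that vanish on $\Gamma$. The GDSW space $V_0$ consists of the discrete harmonic functions that agree, at the nodes of each component $P\ne\partial\Omega$, with some $r_P\in\NN$. If $A$ is the stiffness matrix, $R_i$ the restriction to $V_i$, and the columns of $\Phi$ are a basis of $V_0$, the preconditioner is
\[
M^{-1}=\Phi(\Phi^TA\Phi)^{-1}\Phi^T+\sum_{i=1}^NR_i^T(R_iAR_i^T)^{-1}R_i .
\]
We abbreviate $\kappa=\kappa(M^{-1}A)$. By the abstract Schwarz theory \cite[Chapter~2]{TW}, the extreme eigenvalues of $M^{-1}A$ satisfy $1\le\lambda_{\max}\le N_c+1$ and
\begin{equation}\label{eq:lmin}
\lambda_{\min}^{-1}=\max_{0\ne u\in V}\ \min\Bigl\{\sum_{i=0}^Na(u_i,u_i):\ u=\sum_{i=0}^Nu_i,\ u_i\in V_i\Bigr\}\Big/a(u,u).
\end{equation}

\subsection{Reduced coarse spaces}

A \emph{reduced space} is the subspace of the GDSW space with $r_P=\sum_j\alpha_{jP}\,\hat r_j$, where the $\hat r_j\in\NN$ are free and the weights $\alpha_{jP}\ge0$ are fixed. We require that $\bigcup\{P:\alpha_{jP}>0\}$ has diameter at most $2H$ for every $j$. We also require $\sum_j\alpha_{jP}=1$, except that this sum may be smaller if $\dist(P,\partial\Omega)\le H$. This includes GDSW itself and RGDSW with piecewise constant weights \cite{DW17,BKLW2}. Components without nodes can be given an index $j$ of their own.

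\section{Condition number bounds on irregular partitions}\label{sec:upper}

The constant in $\lesssim$ depends only on $\Omega$, the mesh regularity, $\xi_{\max}$, $N_c$, and the constants named in the hypotheses. For a nonnegative measure $\mu$ on $\R^d$, put
\[
\|\mu\|_*:=\sup_x\int_0^H\mu(B(x,r))\,r^{1-d}\dd r,\qquad
\langle\mu\rangle:=\sup_xH^{2-d}\mu(B(x,H)).
\]
Nonnegative functions on $\Omega$ are regarded as measures. Since $\mu(B(x,H/2))\lesssim H^{d-2}\|\mu\|_*$, a covering argument gives
\begin{equation}\label{eq:cover}
\langle\mu\rangle+\sup_x\int_0^{8H}\mu(B(x,r))\,r^{1-d}\dd r\lesssim\|\mu\|_* .
\end{equation}

\begin{definition}[Separation function]
A separation function is a $1$-Lipschitz function $s:\overline\Omega\to[h,2H]$ such that each open ball $B(x,s(x)-h)$ meets at most one component.
\end{definition}

Two choices are always available. One is $s\equiv h$. The other is $s=h+\min\{H,d_2\}$, where $d_2(x)$ is the distance from $x$ to the second nearest component. We define
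\[
\omega_\delta:=\delta^{-2}\mathbf 1_{\Gamma_\delta},\qquad
\psi:=\frac1{s^2}\Bigl(1+\frac hs\log k\Bigr)\mathbf 1_{\{\dist(\cdot,\Gamma)\le s\}},\qquad
\omega:=\omega_\delta+\psi .
\]
The first weight measures the cost of the overlap, and the second the energy of the coarse functions.

\begin{theorem}[Arbitrary partitions]\label{thm:A}
Let $\rho_i=1$ for all $i$, and let $V_0$ be the GDSW space or a reduced space. For each of the three element families, every partition, and every separation function,
\[
\kappa\lesssim1+\|\omega_\delta\|_*+\langle\psi\rangle .
\]
\end{theorem}

A bounded domain $D$ is a \emph{John domain} with constant $C_J$ if it has a point to which every $x\in D$ can be joined by a curve $\gamma$, parametrized by arc length from $\gamma(0)=x$, with $\dist(\gamma(t),\partial D)\ge t/C_J$.

\begin{theorem}[Coefficient jumps]\label{thm:B}
Let every $\Omega_i$ be a John domain with constant $C_J$ and $\diam\Omega_i\ge H/C_J$, and let $V_0$ be the GDSW space. For $\QQ_k$ elements, all $\rho_i>0$, and every separation function,
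\[
\kappa\lesssim\gamma_k+\|\omega_\delta\|_*+\|\psi\|_*,\qquad
\gamma_k:=\begin{cases}k/(1+\log k)&\text{if $d=3$ and the nodes are equidistant},\\ 1+\log k&\text{otherwise.}\end{cases}
\]
For $\PP_k$ elements, the same holds with a constant that depends on $k$.
\end{theorem}

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item[(a)] Assume one layer of overlap, $|\Omega_i|\ge H^d/C_1$, and that each $\Omega_i$ has at most $C_1(H/h)^{d-1}$ elements touching its boundary. In the setting of Theorem~\ref{thm:A},
\[
\kappa\lesssim \Bigl(\frac Hh\Bigr)^{4/3}+\frac Hh\log k\quad(d=3),\qquad
\kappa\lesssim \frac Hh\Bigl(1+\log\frac{Hk}{h}\Bigr)\quad(d=2).
\]
\item[(b)] Assume one layer of overlap, and that every ball of radius $r\in[h,H]$ meets at most $C_1(r/h)^{d-1}$ elements touching $\Gamma$. Then $\kappa\lesssim(H/h)(1+\log k)$ in the setting of Theorem~\ref{thm:A}, and $\kappa\lesssim\gamma_k+(H/h)(1+\log k)$ in that of Theorem~\ref{thm:B}.
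\item[(c)] Let the $\Omega_i$ be the elements of a conforming, shape-regular, quasi-uniform coarse mesh, whose interior entities are the components other than $\partial\Omega$. In the two settings, respectively,
\[
\kappa\lesssim\frac H\delta+\log\frac{Hk}h,\qquad
\kappa\lesssim\gamma_k+\frac H\delta+\Bigl(1+\log\frac Hh\Bigr)\Bigl(1+\log\frac{Hk}h\Bigr).
\]
\end{enumerate}
In the setting of Theorem~\ref{thm:B} with $\PP_k$ elements, the constants depend on $k$.
\end{corollary}

\subsection{Auxiliary results}

We use the following known facts. Their constants do not depend on $k$.
\begin{enumerate}
\item[(F1)] Let $D$ be a John domain. If $v$ is Lipschitz on $\overline D$ and has mean zero, then $|v(x)|\le C\int_D|\nabla v(y)|\,|x-y|^{1-d}\dd y$ for $x\in D$ \cite{Mar,Haj}, and by continuity for $x\in\overline D$. For $u\in H^1(D)^d$ there is a rigid body motion $r$ with $|u-r|_{H^1(D)}\le C\|e(u)\|_{L^2(D)}$ \cite{ADM,DRS}. Both constants depend only on $C_J$.
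\item[(F2)] On the reference element $\hat K$, every trace $\varphi$ of a function in $\PP_k$ or $\QQ_k$ has an extension $v$ in the same space with $\|v\|_{H^1(\hat K)}\le C\|\varphi\|_{H^{1/2}(\partial\hat K)}$ \cite{BCMP,BB,MS}.
\item[(F3)] On simplicial meshes, every $w\in V$ splits as $w=w^1+\sum_pw^p$, where $w^1\in V$ is piecewise linear, $w^p\in V$ is supported in the patch of the mesh vertex $p$, and $|w^1|_{H^1}^2+\sum_p|w^p|_{H^1}^2\le C|w|_{H^1}^2$ \cite{SMPZ}.
\item[(F4)] For $v\in\QQ_k$ on the reference square or cube, $\int|v|^2\dd\nu_\sigma\le C\tau_\sigma\|v\|_{H^1}^2$. Here $\tau_\sigma=1$, $1+\log k$, and $k^2$ for entities of codimension $1$, $2$, and $3$, respectively.
\end{enumerate}
The three cases of (F4) follow from the trace theorem, from the planar discrete Sobolev inequality \cite{BCMP} applied on slices, and from Nikolskii's inequality $\|v\|_{L^\infty}\le Ck\|v\|_{L^6}$.

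The next lemma is the classical bound for Kato-type measures. We include its short proof.

\begin{lemma}\label{lem:kato}
For $g\in L^2(\R^d)$ let $\mathcal Ig(x):=\int_{B(x,H)}g(y)|x-y|^{1-d}\dd y$. Then
\[
\int|\mathcal Ig|^2\dd\mu\lesssim\|\mu\|_*\|g\|_{L^2}^2 .
\]
\end{lemma}

\begin{proof}
The operator $\mathcal I\mathcal I^*$ on $L^2(\mu)$ has the symmetric kernel
\[
\int_{B(x,H)\cap B(x',H)}|x-y|^{1-d}|x'-y|^{1-d}\dd y\lesssim\int_0^{4H}\mathbf 1_{\{|x-x'|<r\}}\,r^{1-d}\dd r .
\]
By \eqref{eq:cover}, its integral with respect to $\mathrm d\mu(x')$ is $\lesssim\|\mu\|_*$. Schur's test completes the proof.
\end{proof}

\subsection{Reduction to the interface values}

We write $\tn v_D^2:=|v|_{H^1(D)}^2+\int_D\omega_\delta|v|^2\dd x$. The following lemma removes the need for any $L^2$ or pointwise estimate of discrete harmonic functions.

\begin{lemma}\label{lem:reduce}
Let $u,z\in V$, and suppose that $z$ agrees on $\Gamma$ with a function $u_0\in V_0$. Then $u=\sum_{i=0}^Nu_i$ with $u_i\in V_i$ and
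\[
\sum_{i=0}^Na(u_i,u_i)\lesssim a(z,z)+\sum_{i=1}^N\rho_i\tn{u-z}_{\Omega_i}^2 .
\]
For $\PP_k$ elements with unequal $\rho_i$, the constant may depend on $k$.
\end{lemma}

\begin{proof}
The function $z-u_0$ vanishes on $\Gamma$, so $z_i:=(z-u_0)\mathbf 1_{\Omega_i}$ belongs to $V_i$. By orthogonality,
\[
a(u_0,u_0)+\sum_ia(z_i,z_i)=a(z,z).
\]
It remains to split $w:=u-z$ into $w_i\in V_i$ with $\sum_ia(w_i,w_i)\lesssim\sum_i\rho_i\tn w_{\Omega_i}^2$. We can then take $u_i=z_i+w_i$.

At each mesh vertex $p$, put
\[
t_i(p):=\bigl(\delta-h-\dist(p,\Omega_i)\bigr)_++h\,\mathbf 1_{\overline\Omega_i}(p),\qquad\theta_i(p):=t_i(p)\Big/\sum_jt_j(p),
\]
and extend $\theta_i$ as a lowest-order function. It vanishes outside $\Omega_i'$. We have $\sum_jt_j\ge\delta$, and each $t_j$ varies by at most $2h$ on an element. Hence $|\nabla\theta_i|\lesssim1/\delta$. On an element that is not contained in $\overline\Gamma_\delta$, only one $\theta_i$ is nonzero. Therefore $|\nabla\theta_i|^2\lesssim\omega_\delta$.

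For $\QQ_k$, we follow \cite{Pav} and let $w_i$ be the Gauss--Lobatto interpolant of $\theta_iw$, whichever nodes define $V_0$. On univariate polynomials of degree $k+1$, this interpolation replaces the Legendre polynomial $L_{k+1}$ by $L_{k-1}$, and it acts on derivatives as the $L^2$ projection onto degree $k-1$. It is thus uniformly stable in $L^2$ and in the $H^1$ seminorm. By tensorization,
\[
|w_i|_{H^1(K)}\lesssim|\theta_iw|_{H^1(K)}\lesssim\tn w_K
\]
on every element. We square, multiply by the coefficient on $K$, and sum. For $\PP_k$ with fixed $k$, nodal interpolation does the same.

For $\PP_k$ with equal $\rho_i$, we first apply (F3). Each $w^p$ is assigned to one subdomain whose closure contains $p$. The patches have bounded overlap, and Friedrichs' inequality on them gives $\|w-w^1\|_{L^2}\lesssim h|w|_{H^1}$. Hence $\tn{w^1}_\Omega\lesssim\tn w_\Omega$, and we split $w^1$ as above with $k=1$.
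\end{proof}

\subsection{High-order vertex, edge, and face functions}

Let $\ell$ be the Lagrange polynomial of degree $k$ on $[0,1]$ that belongs to the node $0$. Its effective width is
\[
\beta_k:=k^{-2}\ \text{ for Gauss--Lobatto nodes},\qquad
\beta_k:=\frac1{k(1+\log k)}\ \text{ for equidistant nodes}.
\]

\begin{lemma}\label{lem:1d}
We have $\|\ell\|_{L^\infty}+\|\ell'\|_{L^1}\lesssim1$, $\|\ell\|_{L^2}^2\lesssim\beta_k$, and $\|\ell'\|_{L^\infty}+\|\ell'\|_{L^2}^2\lesssim1/\beta_k$. The polynomial $q(t):=\prod_{m=1}^{k-1}(1-kt/m)$ satisfies $\|q\|_{L^\infty}+\|q'\|_{L^1}\lesssim1$.
\end{lemma}

\begin{proof}
Let $k\ge2$. The bound on $\|\ell'\|_{L^2}^2$ follows from those on $\|\ell'\|_{L^1}$ and $\|\ell'\|_{L^\infty}$.

For $kt\in[j,j+1]$, we have $|kt-m|\le j+1-m$ if $m\le j$, and $|kt-m|\le m-j$ if $m>j$. Hence $|q|\le\binom{k-1}j^{-1}$ there. As $q$ has the $k-1$ simple zeros $m/k$, it is monotone on the first and last of these intervals and has one extremum in each of the others. Thus $\|q'\|_{L^1}\le4$.

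For equidistant nodes, $\ell=(1-t)q=\prod_{m=1}^k(1-kt/m)$, which gives the first estimate. The above bounds for the factors are all at least one. For $1\le j\le k-1$ they therefore yield $|\ell|\le\binom kj^{-1}\le1/k$ and, by the product rule, $|\ell'|\le k^2\binom kj^{-1}\le k$. On $[0,1/k]$ we have $0\le\ell\le e^{-St}$ and $|\ell'|\le S$, where $S=k\sum_{m\le k}1/m$ is comparable to $1/\beta_k$. The remaining estimates follow.

For Gauss--Lobatto nodes we work on $[-1,1]$ with the node $1$. Legendre's differential equation gives
\[
\ell(x)=\frac{(1+x)L_k'(x)}{k(k+1)}=\frac1{1-x}\int_x^1L_k\dd t,\qquad\ell'=\frac{\ell-L_k}{1-x}.
\]
So $|\ell|\le1$, and $|\ell'|\le k^2$ by Markov's inequality. From $|L_k|\le k^{-1/2}(1-x^2)^{-1/4}$ \cite[Theorem~7.3.3]{Sze} we get $|\ell'|\lesssim k^{-1/2}(1-x)^{-5/4}(1+x)^{-1/4}$. We use this for $1-x>k^{-2}$ and Markov's bound elsewhere, and obtain $\|\ell'\|_{L^1}\lesssim1$. Finally, Gauss--Lobatto quadrature does not underestimate the $L^2$ norm in degree $k$, so $\|\ell\|_{L^2}^2\le2/(k(k+1))$.
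\end{proof}

To each entity we attach the weight $m_\sigma:=h^{d-2}(1+\log k)$, with two exceptions for $\QQ_k$ elements: there, $m_\sigma:=h^{d-2}$ in codimension $2$ and $m_\sigma:=h\beta_k$ in codimension $3$.

\begin{lemma}\label{lem:entity}
Let $\sigma\subset\partial K$ be an entity and $g$ a lowest-order function on $\sigma$. There is a function $E_\sigma g$ of degree $k$ on $K$ that equals $g$ at the nodes of $\sigma$, vanishes at all other nodes of $\partial K$, and satisfies
\[
|E_\sigma g|_{H^1(K)}^2+h^{-2}\|E_\sigma g\|_{L^2(K)}^2\lesssim m_\sigma\|g\|_{L^\infty(\sigma)}^2 .
\]
\end{lemma}

\begin{proof}
We may work on $\hat K$ and let $g$ be the lowest-order shape function of a vertex $p$ of $\sigma$. We first write down a polynomial $\varphi$ with the required nodal values.

For $\QQ_k$, it is a product of univariate factors. Each variable normal to $\sigma$ contributes $\ell(t)$ or $\ell(1-t)$. Each tangential variable contributes $f(t)-f(0)\ell(t)-f(1)\ell(1-t)$, where $f$ is the corresponding affine factor of $g$.

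For $\PP_k$, identify entities with their vertex sets, and let $\lambda_{p'}$ denote the barycentric coordinates. If $p\in\tau$, the polynomial $\lambda_p\,q(\sum_{p'\notin\tau}\lambda_{p'})$ equals $\lambda_p$ at the nodes of the closure of $\tau$ and vanishes at all other nodes. By inclusion--exclusion, we can take
\[
\varphi=\sum_{\tau:\ p\in\tau\subset\sigma}(-1)^{\dim\sigma-\dim\tau}\,\lambda_p\,q\Bigl(\sum_{p'\notin\tau}\lambda_{p'}\Bigr).
\]

In both cases, Lemma~\ref{lem:1d} shows that $\varphi$ is uniformly bounded and that its tangential gradient is uniformly bounded in $L^1(\partial\hat K)$. By Markov's inequality, its Lipschitz constant is $\lesssim k^2$. In Lipschitz charts of $\partial\hat K$ we therefore obtain
\[
\iint_{|x-y|\le t}|\varphi(x)-\varphi(y)|^2\dd S(x)\dd S(y)\lesssim t^d\min\{1,k^4t\}.
\]
We divide by $t^d$ and sum over dyadic $t\lesssim1$. This gives $\|\varphi\|_{H^{1/2}(\partial\hat K)}^2\lesssim1+\log k$, and (F2) provides $E_\sigma g$.

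In the two exceptional cases we take $E_\sigma g=\varphi$. By Lemma~\ref{lem:1d}, its squared $H^1$ norm is $\lesssim\beta_k^{c-2}$ in codimension $c\in\{2,3\}$.
\end{proof}

\subsection{Interface lemma}

For each component $P$ we define the cutoff
\[
\chi_P(x):=\min\Bigl\{1,\Bigl(2-16\,\frac{\dist(x,P)+h}{s(x)}\Bigr)_+\Bigr\}.
\]

We call $K$ a \emph{collar element} if $\chi_P(y_K)>0$ for a vertex $y_K$ of $K$ and a component $P=P_K$. With $s_K:=s(y_K)$, this means $\dist(y_K,P_K)+h<s_K/8$. All other components are then at distance at least $s_K-h>7s_K/8$ from $y_K$, and their cutoffs vanish on $K$. Moreover $|s-s_K|\le s_K/8$ and $\dist(\cdot,\Gamma)\le s$ on $K$, so that
\begin{equation}\label{eq:collar}
\psi\gtrsim s_K^{-2}\ \text{ on }K,\qquad|\chi_{P_K}(x)-\chi_{P_K}(x')|\lesssim h/s_K\ \text{ for }x,x'\in K .
\end{equation}

For an entity $\sigma\subset\Gamma$, let $P_\sigma$ be its component. We call $\sigma$ a \emph{junction entity}, and write $\sigma\in\mathcal J$, if $\chi_{P_\sigma}<1$ at some vertex of $\sigma$. At that vertex $s<16h$, and therefore
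\begin{equation}\label{eq:junction}
\psi\gtrsim h^{-2}(1+\log k)\ \text{ on every element that contains a junction entity.}
\end{equation}
If $s\equiv h$, there are no collar elements, and every entity in $\Gamma$ is a junction entity.

\begin{lemma}[Interface lemma]\label{lem:lift}
Let $r_P\in\NN$ be given for all components, with $r_{\partial\Omega}=0$, and let $U_1,\dots,U_N$ be Lipschitz functions on $\R^d$. For a collar element $K$ of $\Omega_i$ put
\[
D_K:=\sup_{B(y_K,h)}\bigl(|r_{P_K}-U_i|+s_K|\nabla(r_{P_K}-U_i)|\bigr),
\]
and put $D_K:=0$ for all other elements. There is $z\in V$ with $z=r_P$ at the nodes of every $P$ such that, for each element $K$ of $\Omega_i$,
\begin{equation}\label{eq:lift}
\tn{z-I_1U_i}_K^2\lesssim\omega(K)D_K^2+\sum_{\sigma\in\mathcal J,\ \sigma\subset K}m_\sigma\|r_{P_\sigma}-U_i\|_{L^\infty(\sigma)}^2 .
\end{equation}
\end{lemma}

\begin{proof}
On $\overline\Omega_i$ we set
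\[
z^1:=I_1\Bigl(U_i+\sum_P\chi_P(r_P-U_i)\Bigr),\qquad
z:=z^1+\sum_{\sigma\in\mathcal J,\ \sigma\subset\partial\Omega_i}E_\sigma(r_{P_\sigma}-z^1).
\]
Here $E_\sigma$ is applied on each element of $\Omega_i$ that contains $\sigma$ and is zero on the others. These pieces fit together, because traces are determined by nodal values.

If an entity $\sigma\subset\partial\Omega_i$ is not in $\mathcal J$, then $\chi_{P_\sigma}=1$ at its vertices, and the other cutoffs vanish there. Hence $z^1=r_{P_\sigma}$ on $\sigma$, and the corrections vanish at its nodes. If $\sigma\in\mathcal J$, its correction produces the value $r_{P_\sigma}$ at its nodes. The nodal values on $\Gamma$ are thus the same from all sides and zero on $\partial\Omega$, so $z\in V$.

By \eqref{eq:collar}, on a collar element $|z^1-I_1U_i|\le D_K$ and $|\nabla(z^1-I_1U_i)|\lesssim D_K/s_K$. On all other elements $z^1=I_1U_i$. Hence $\tn{z^1-I_1U_i}_K^2\lesssim\omega(K)D_K^2$. For a junction entity $\sigma\subset K$,
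\[
\|r_{P_\sigma}-z^1\|_{L^\infty(\sigma)}\le\|r_{P_\sigma}-U_i\|_{L^\infty(\sigma)}+D_K .
\]
We apply Lemma~\ref{lem:entity} and use that $\omega_\delta\le h^{-2}$ and, by \eqref{eq:junction}, $m_\sigma\lesssim\psi(K)$.
\end{proof}

\subsection{Proof of the bound for arbitrary partitions}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
On $V$, the form $a(v,v)$ is equivalent to $|v|_{H^1}^2$; for elasticity this is Korn's first inequality. Extend $u\in V$ by zero, let $U(x)$ be its mean over $B(x,H)$, and put
\[
\eta(x):=H^{1-d/2}\|\nabla u\|_{L^2(B(x,4H))}.
\]
Then $|\nabla U|\lesssim\eta(x)/H$ on $\overline B(x,3H)$. If $\dist(x,\partial\Omega)\le3H$, then $u$ vanishes on a fixed fraction of $B(x,4H)$, and Poincar\'e's inequality also gives $|U|\lesssim\eta(x)$ on $\overline B(x,3H)$. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
\int_\Omega(H^{-2}+\omega)\,\eta^2\dd x\lesssim(1+\langle\omega\rangle)\,|u|_{H^1}^2 .
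\end{equation}

For each index $j$ of the reduced space, choose a point $x_j$ in a component with $\alpha_{jP}>0$. Define the constants $r_P:=\sum_j\alpha_{jP}U(x_j)$, with the convention $\alpha_{j,\partial\Omega}=0$. They are the interface values of a function in $V_0$. If $\dist(x,P)\le H$ and $|x'-x|\le2h$, then
\[
|r_P-U(x')|\le\sum_j\alpha_{jP}|U(x_j)-U(x')|+\Bigl(1-\sum_j\alpha_{jP}\Bigr)|U(x')|\lesssim\eta(x).
\]
Indeed, the relevant $x_j$ lie in $\overline B(x,3H)$, and the last term is present only if $\dist(x,\partial\Omega)\le3H$.

Apply Lemma~\ref{lem:lift} with $U_i=U$ for all $i$. As $s_K\le2H$, both $D_K$ and the maximum norms in \eqref{eq:lift} are $\lesssim\inf_K\eta$. Since $m_\sigma\lesssim\psi(K)$ in that sum,
\[
\tn{z-I_1U}_\Omega^2\lesssim\int_\Omega\omega\,\eta^2\dd x .
\]
The gradient bound for $U$ also gives $\tn{U-I_1U}_\Omega^2\lesssim\int_\Omega(H^{-2}+\omega_\delta)\eta^2\dd x$. Finally, $|U|_{H^1}\le|u|_{H^1}$, and (F1) for the ball $B(x,H)$ gives $|u-U|\lesssim\mathcal I|\nabla u|$. By Lemma~\ref{lem:kato},
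\[
\tn{u-U}_\Omega^2\lesssim(1+\|\omega_\delta\|_*)\,|u|_{H^1}^2 .
\]
We combine these three estimates with \eqref{eq:fubini} and $\langle\omega_\delta\rangle\lesssim\|\omega_\delta\|_*$ to get
\[
a(z,z)+\tn{u-z}_\Omega^2\lesssim(1+\|\omega_\delta\|_*+\langle\psi\rangle)\,a(u,u).
\]
Lemma~\ref{lem:reduce} and \eqref{eq:lmin} conclude the proof.
\end{proof}

\subsection{Proof of the bound for coefficient jumps}

Averages across subdomains are no longer admissible, and $r_P$ has to be computed from the trace of $u$ on $P$. We first show that a component is large wherever it has a collar.

\begin{lemma}\label{lem:frostman}
Under the assumptions of Theorem~\ref{thm:B}, let $K$ be a collar element of $\Omega_i$. There is a probability measure $\nu_K$, carried by $P_K\cap\partial\Omega_i\cap B(y_K,s_K/2)$, such that
\begin{align}
\nu_K(B(x,t))&\lesssim(t/s_K)^{d-1}&&\text{for all }x\in\R^d,\ t>0,\label{eq:frost}\\
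|r(y_K)|^2+s_K^2|\nabla r|^2&\lesssim\int|r|^2\dd\nu_K&&\text{for all }r\in\NN.\label{eq:rigid}
\end{align}
The measure $\mu':=\sum_K\omega(K)\nu_K$, summed over all collar elements, satisfies $\|\mu'\|_*\lesssim\|\omega\|_*$.
\end{lemma}

\begin{proof}
Let $x_0$ be a point of $\Gamma$ nearest to $y_K$. Then $|x_0-y_K|<s_K/8$ and $x_0\in\partial\Omega_i$. The point $x_0$ also lies in the closure of another subdomain or of $\R^d\setminus\overline\Omega$. We follow John curves from points near $x_0$, or use the exterior cone condition of $\Omega$. This yields two balls in $B(x_0,s_K/4)$ of equal radius $cs_K$, one inside $\Omega_i$ and one outside $\overline\Omega_i$.

Let $b$ be the vector from the first center to the second, and let $\Delta$ be the equatorial $(d-1)$-disc of the first ball orthogonal to $b$. For $x\in\Delta$, let $\pi(x)$ be the first point of $\partial\Omega_i$ on the segment from $x$ to $x+b$. The exit time is lower semicontinuous, so $\pi$ is measurable. Let $\nu_K$ be the image under $\pi$ of normalized Lebesgue measure on $\Delta$. It is carried by $P_K$, since no other component meets $B(y_K,s_K/2)$. Orthogonal projection onto the plane of $\Delta$ inverts $\pi$, which proves \eqref{eq:frost}.

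For $r\in\NN$, the gradient is zero or a constant skew matrix of rank two. Hence $|r(x)|\gtrsim|\nabla r|\dist(x,Z)$ for an affine subspace $Z$ of dimension $d-2$. The part of $B(y_K,s_K/2)$ within distance $\vartheta s_K$ of $Z$ is covered by $O(\vartheta^{2-d})$ balls of radius $2\vartheta s_K$. By \eqref{eq:frost}, its measure is $O(\vartheta)$, and so at most $1/2$ for a small fixed $\vartheta$. This bounds $s_K^2|\nabla r|^2$. Since $|r(y_K)|\le|r(x)|+s_K|\nabla r|$ on the ball, \eqref{eq:rigid} follows.

For the last claim, fix $x\in\R^d$ and $y\in K$. The measure $\nu_K$ is carried by $B(y,s_K)$. Thus
\[
\nu_K(B(x,t))\lesssim\begin{cases}(t/s_K)^{d-1}\,\mathbf 1_{\{|x-y|<2s_K\}},&t\le s_K,\\ \mathbf 1_{\{|x-y|<2t\}},&t>s_K.\end{cases}
\]
Using $s_K^{2-d}\lesssim\int_{2s_K}^{4s_K}t^{1-d}\dd t$ and $s_K\le2H$, we find
\[
\int_0^H\nu_K(B(x,t))\,t^{1-d}\dd t\lesssim\int_0^{8H}\mathbf 1_{\{|x-y|<t\}}\,t^{1-d}\dd t .
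\]
Integrate against $\omega(y)\dd y$ over $K$, sum over $K$, and apply \eqref{eq:cover}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Let $u\in V$. By (F1), there is $U_i\in\NN$ such that $v_i:=u-U_i$ has mean zero on $\Omega_i$ and $|v_i|_{H^1(\Omega_i)}^2\lesssim a_i(u,u)$. By (F1) and Lemma~\ref{lem:kato}, for every measure $\mu$,
\begin{equation}\label{eq:johntrace}
\int_{\overline\Omega_i}|v_i|^2\dd\mu\lesssim\|\mu\|_*\,a_i(u,u).
\end{equation}

\emph{Choice of the coarse function.} Put $\mu'':=\sum_{\sigma\in\mathcal J}m_\sigma\nu_\sigma$ and $\mu:=\mu'+\mu''$. For $P\ne\partial\Omega$, let $r_P$ minimize $\int_P|u-r|^2\dd\mu$ over $r\in\NN$. Such a component is either contained in $\partial\Omega_i$ or disjoint from it. In the first case, $r_P-U_i$ is the orthogonal projection of $v_i$ onto $\NN$ in $L^2(P,\mu)$. For $P=\partial\Omega$, we have $r_P-U_i=v_i$ on $P\cap\partial\Omega_i$. Consequently, for all $i$ at once,
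\begin{equation}\label{eq:contract}
\sum_P\int_{P\cap\partial\Omega_i}|r_P-U_i|^2\dd\mu\le\int_{\partial\Omega_i}|v_i|^2\dd\mu .
\end{equation}

\emph{The lifting.} Let $z$ be given by Lemma~\ref{lem:lift}, and note that $I_1U_i=U_i$. By \eqref{eq:rigid}, $D_K^2\lesssim\int|r_{P_K}-U_i|^2\dd\nu_K$. For lowest-order functions, the norms of $L^\infty(\sigma)$ and $L^2(\nu_\sigma)$ are equivalent. We sum \eqref{eq:lift} over the elements of $\Omega_i$ and use \eqref{eq:contract}:
\begin{equation}\label{eq:zU}
\tn{z-U_i}_{\Omega_i}^2\lesssim\int_{\partial\Omega_i}|v_i|^2\dd\mu'+\int_{\partial\Omega_i}|v_i|^2\dd\mu'' .
\end{equation}
The first integral is $\lesssim\|\omega\|_*\,a_i(u,u)$ by \eqref{eq:johntrace} and Lemma~\ref{lem:frostman}.

For the second, take a junction entity $\sigma\subset\partial\Omega_i$ and an element $K\supset\sigma$ of $\Omega_i$. Apply (F4) to $v_i$ minus its mean over $K$. Together with \eqref{eq:junction}, this gives
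\[
m_\sigma\int|v_i|^2\dd\nu_\sigma\lesssim h^{2-d}m_\sigma\tau_\sigma\,|v_i|_{H^1(K)}^2+\int_K\psi|v_i|^2\dd x .
\]
The factor $h^{2-d}m_\sigma\tau_\sigma$ equals $1+\log k$ in codimension $1$ and $2$, and $k^2\beta_k$ in codimension $3$. In all cases it is $\lesssim\gamma_k$. For $\PP_k$ with fixed $k$, equivalence of norms replaces (F4). Summing over $\sigma$ and using \eqref{eq:johntrace} again, we obtain
\[
\tn{z-U_i}_{\Omega_i}^2+\tn{v_i}_{\Omega_i}^2\lesssim(\gamma_k+\|\omega\|_*)\,a_i(u,u).
\]

\emph{Conclusion.} On $\Omega_i$ we have $u-z=v_i-(z-U_i)$ and $a_i(z,z)=a_i(z-U_i,z-U_i)$. We multiply the last estimate by $\rho_i$, sum over $i$, and apply Lemma~\ref{lem:reduce} and \eqref{eq:lmin}.
\end{proof}

\subsection{Evaluation of the weights}

\begin{proof}[Proof of Corollary~\ref{cor}]
In (a) and (b) we take $s\equiv h$, so that $\psi=(1+\log k)\,\omega_h$.

(a) A ball of radius $2H$ meets a bounded number of subdomains. Hence $|\Gamma_h\cap B(x,H)|\lesssim hH^{d-1}=:R^d$, and $\langle\omega_h\rangle\lesssim H/h$. Moreover,
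\[
\|\omega_h\|_*\lesssim h^{-2}\int_0^H\min\{r,R\}^d\,r^{1-d}\dd r\lesssim
\begin{cases}(R/h)^2,&d=3,\\(R/h)^2(1+\log(H/R)),&d=2.\end{cases}
\]
Here $(R/h)^2$ equals $(H/h)^{4/3}$ for $d=3$ and $H/h$ for $d=2$.

(b) Now $\omega_h(B(x,r))\lesssim r^{d-1}/h$ for all $r\le H$, so $\|\omega_h\|_*\lesssim H/h$.

(c) In the same way, $\|\omega_\delta\|_*\lesssim H/\delta$. Take $s=h+\min\{H,d_2\}$. Then $s\gtrsim h+\dist(\cdot,W)$, where $W$ is the union of the coarse entities of dimension at most $d-2$. Integration in the two directions normal to $W$ gives
\[
\psi(B(x,r))\lesssim r^{d-2}\bigl(1+\log(rk/h)\bigr)\qquad\text{for }h\le r\le H.
\]
For $r<h$, we use $\psi\le h^{-2}(1+\log k)$. Thus $\langle\psi\rangle\lesssim1+\log(Hk/h)$, and the bound for $\|\psi\|_*$ has the additional factor $1+\log(H/h)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section we consider diffusion on a square or cube, $\QQ_k$ elements on a Cartesian mesh, and the GDSW space whose components are the classes of entities with the same adjacent subdomains.

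\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\rho_i=1$. There are partitions into connected subdomains, with arbitrarily large $H/h$, that satisfy the assumptions of Corollary~\ref{cor}(a) with a fixed $C_1$ and for which, for every $k$,
\[
\kappa\gtrsim(H/h)^{4/3}\quad(d=3),\qquad\kappa\gtrsim(H/h)\log(H/h)\quad(d=2).
\]
\item[(b)] Let $d=3$, $\rho_i=1$, and $0<\varepsilon<1$. There are partitions into John subdomains of comparable diameter, with arbitrarily large $H/h$ and with the vertices and edges of a partition into cubes, such that
\[
\kappa\gtrsim(H/h)^{1-\varepsilon}
\]
for every $k$ and every overlap with $\Omega_i'$ within distance $H$ of $\Omega_i$. The implied constant and $C_J$ depend only on $\varepsilon$.
\item[(c)] Let $d=3$ and $k\ge2$. There are a partition into cubes with $H/h=4$ and coefficients $\rho_i$ such that, with one layer of overlap, $\kappa$ is comparable to $k/\log k$ for equidistant nodes, while $\kappa\lesssim\log k$ for Gauss--Lobatto nodes.
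\end{enumerate}
\end{theorem}

As $\kappa$ is invariant under scaling, we let the elements be unit squares or cubes. We use $\kappa\ge\lambda_{\min}^{-1}$ and \eqref{eq:lmin} throughout.

\subsection{A concentrated interface}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Split $\Omega=(-n,n)^d$, $n$ large, along $x_d=0$ into a lower part $\Omega_1$ and an upper part $\Omega_2$. Let $R$ be a multiple of $8$ comparable to $n^{(d-1)/d}$. Place two mesh-aligned cubes $Q_1,Q_2$ of side $R$ on top of the dividing plane, near $(\pm n/2,0,\dots,0)$. Cut each of them into slabs of width $4$ normal to the $x_1$-axis, and transfer every second slab to $\Omega_1$. Both subdomains remain connected and have $O(n^{d-1}+R^d)=O(n^{d-1})$ boundary elements. The coarse space has dimension one.

Let $Q_j'$ be the concentric cube of side $R/2$. With one layer of overlap, a function $v\in V_i$, $i=1,2$, vanishes in $Q_j'$ on the midplanes of the slabs of the other subdomain. Integration in $x_1$ gives $\|v\|_{L^2(Q_1'\cup Q_2')}\lesssim|v|_{H^1}$. The one-level operator $T$, which is $M^{-1}A$ without the coarse term, therefore satisfies
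\[
a(T^{-1}u,u)=\min_{u=u_1+u_2}\bigl(|u_1|_{H^1}^2+|u_2|_{H^1}^2\bigr)\gtrsim\|u\|_{L^2(Q_1'\cup Q_2')}^2 .
\]

Let $\varphi_j$ be the lowest-order interpolant of a radial function that equals $1$ within distance $R$ of the center of $Q_j$. For $d=3$, let it decay linearly to zero at distance $2R$, so that $|\varphi_j|_{H^1}^2\lesssim R$. For $d=2$, let it decay logarithmically to zero at distance $n/4$, so that $|\varphi_j|_{H^1}^2\lesssim1/\log n$. The two supports are disjoint. On the span of $\varphi_1$ and $\varphi_2$ we obtain $a(T^{-1}u,u)\gtrsim\Lambda\,a(u,u)$, with $\Lambda=n^{4/3}$ for $d=3$ and $\Lambda=n\log n$ for $d=2$.

By the min--max principle, $T$ has two eigenvalues $\lesssim1/\Lambda$. The span of their eigenvectors contains a nonzero function that is $a$-orthogonal to $V_0$. Its Rayleigh quotient shows that $\lambda_{\min}\lesssim1/\Lambda$.
\end{proof}

\subsection{John subdomains with generous overlap}

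In the next example, opposite faces of a subdomain almost touch along a Cantor set.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
\emph{The partition.} Fix an integer $b\ge3$ with $2\log(b-1)/\log b\ge2-\varepsilon$. All constants may depend on $b$. For $J\ge1$ let $n:=16b^J$. Let $\mathcal C$ be the union of the intervals $[m,m+1]$ over the integers $0\le m<b^J$ that have no digit $1$ in base $b$. The set $E:=\mathcal C\times\mathcal C$ has area $|E|=(b-1)^{2J}\gtrsim n^{2-\varepsilon}$.

Put $E_+:=E+(2b^J,2b^J)$ and $E_-:=E+(6b^J,6b^J)$. On each unit square of the grid on $[0,n]^2$, let $d_\pm$ be the distance of the square from $E_\pm$ in the maximum norm, and set
\[
f:=(n/2-1-8d_+)_+-(n/2-1-8d_-)_+ .
\]
This integer-valued function changes by at most $8$ between touching squares. It vanishes outside $[b^J,4b^J]^2\cup[5b^J,8b^J]^2$. We extend it periodically.

Start from the partition of $\Omega=(0,Ln)^3$ into cubes of side $n$, with $L\ge n$. For $0<j<L$, replace the plane $x_3=jn$ by the staircase surface $x_3=jn+(-1)^jf(x_1,x_2)$. Vertices, edges, and vertical faces are unchanged, and $H/h$ is comparable to $n$. A subdomain between two staircase surfaces is symmetric about its horizontal midplane. Its half thickness over $x'=(x_1,x_2)$ is comparable to $1+\dist(x',E_*)$ and equals $1$ on $E_*$, where $E_*$ is a translate of $E$.

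\emph{The John condition.} The subdomains at the top and bottom of $\Omega$ have thickness at least $n/2$ and boundaries of bounded slope, so they are John domains. Let $D$ be one of the others. From any point, we first move straight to the center of its element. Now suppose that we are at distance $r\ge1/2$ from $\partial D$, with $r\le cn$ for a small $c$. We construct a path of length $\lesssim r$ that stays at distance $\gtrsim r$ from $\partial D$ and ends at distance at least $2r$.

If necessary, first move away from the vertical faces to distance $2r$; near these faces $f=0$. Then move vertically towards the midplane by $Cr$, with $C$ large. By symmetry this does not decrease the distance to $\partial D$. Since the slopes are bounded, we are done unless we reach the midplane at a point where $1+\dist(x',E_*)$ is comparable to $r$.

In that case, keep fixed the coordinate of $x'$ that is farther from the corresponding translate of $\mathcal C$, and move the other one. This does not decrease the distance to $E_*$ in the maximum norm. Because of the missing digit, for $\varrho\ge1$ every real number is within $2b^2\varrho$ of a point at distance at least $\varrho$ from $\mathcal C$. With $\varrho=Cr$, we arrive at the required point.

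Once $r>cn$, the same moves lead to the midplane, out of the square spanned by $E_*$, and on to a fixed point over the flat part. The values of $r$ at least double from one step to the next, so the concatenated path is a John curve.

\emph{The lower bound.} Let $u_0\in V_0$. In one vertical column $Z$ of subdomains, let $c_j$ be its value on the $j$th horizontal face, with $c_0=0$. For every $k$, we have $u_0=c_j$ on all mesh faces of this face that do not touch its boundary. We integrate vertically over the flat part of the lowest subdomain, and across the gaps of height $2$ over $E_*$. This gives
\[
n\,c_1^2+|E|\sum_{j=1}^{L-2}(c_{j+1}-c_j)^2\lesssim|u_0|_{H^1(Z)}^2,
\qquad\text{so}\qquad
c_j^2\lesssim\Bigl(\frac1n+\frac L{|E|}\Bigr)|u_0|_{H^1(Z)}^2 .
\]
On the straight cube $B_j:=Z\cap\{jn<x_3<(j+1)n\}$, the function $u_0$ equals $c_j$ on a fixed fraction of the bottom. Hence $\|u_0\|_{L^2(B_j)}^2\lesssim n^3c_j^2+n^2|u_0|_{H^1(B_j)}^2$. With $\tau:=|E|/n\le L$, summation yields
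\[
\|u_0\|_{L^2}^2\lesssim n^2(L+L^2/\tau)\,|u_0|_{H^1}^2\lesssim\frac{(Ln)^2}\tau\,|u_0|_{H^1}^2 .
\]
For $u_i\in V_i$, Friedrichs' inequality and the bounded overlap give $\|\sum_{i\ge1}u_i\|_{L^2}^2\lesssim n^2\sum_{i\ge1}|u_i|_{H^1}^2$.

Let $u$ be the lowest-order interpolant of the first Dirichlet eigenfunction of $\Omega$. Every decomposition of $u$ then satisfies
\[
(Ln)^2|u|_{H^1}^2\lesssim\|u\|_{L^2}^2\lesssim\frac{(Ln)^2}\tau\sum_{i\ge0}|u_i|_{H^1}^2 .
\]
Therefore $\kappa\gtrsim\tau\gtrsim n^{1-\varepsilon}$.
\end{proof}

\subsection{Equidistant nodes and coefficient jumps}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Both upper bounds follow from Corollary~\ref{cor}(b). We prove the lower bound for equidistant nodes.

Divide $\Omega=(0,4L)^3$ into cubes of side $4$, with $L\ge k$ large. Call a cube \emph{stiff} if its three indices are all even or all odd. Set $\rho_i=1$ on the stiff cubes and $\rho_i=\rho_0$ on the others. Stiff cubes touch only at vertices, and every interior vertex of the partition belongs to one even and one odd stiff cube. For $v\in V$, let $\bar v_i$ be its mean over $\Omega_i$, and let $S(v):=\sum_{i\text{ stiff}}\bar v_i^2$.

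\emph{A test function.} Let $b_i$ be the value at the center of $\Omega_i$ of a fixed smooth function with compact support, rescaled to $\Omega$. Put $u=b_i$ on the even stiff cubes. On an odd stiff cube, start from the constant $b_i$ and adjust the corner values to those of its even neighbors with the \emph{Gauss--Lobatto} vertex functions. These belong to the same space $\QQ_k$ and have energy $\lesssim k^{-2}$ by Lemma~\ref{lem:entity}. Set the remaining nodal values to zero. Neighboring $b_i$ differ by $O(1/L)$. For sufficiently small $\rho_0$, we thus have $a(u,u)\lesssim L/k^2$. Since $S(u)\gtrsim L^3$,
\begin{equation}\label{eq:test}
S(u)\gtrsim k^2L^2\,a(u,u).
\end{equation}

\emph{Local functions.} Let $v\in V_j$. In each stiff cube $\Omega_i$ with $i\ne j$, the function $v$ vanishes on the central elements, so its full $H^1(\Omega_i)$ norm is controlled by the seminorm. If $\Omega_j$ is stiff, let $p$ be one of its corners. It lies on $\partial\Omega$ or on another stiff cube. By (F4), both $v(p)^2$ and $(v(p)-\bar v_j)^2$ are $\lesssim k^2a(v,v)$. Hence $S(v)\lesssim k^2a(v,v)$, and by the bounded overlap
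\begin{equation}\label{eq:loc}
S\Bigl(\sum_{j\ge1}u_j\Bigr)\lesssim k^2\sum_{j\ge1}a(u_j,u_j)\qquad\text{for }u_j\in V_j .
\end{equation}

\emph{Coarse functions.} Let $v\in V_0$, let $\Omega_i$ be stiff, and let $G$ be the maximum of $|v-\bar v_i|$ over the nodes of $\partial\Omega_i$. The nodal values of $v$ are constant on each entity. On every mesh face in $\partial\Omega_i$, the function $v-\bar v_i$ is therefore a combination of the nine tensor products of $\ell(t)$, $\ell(1-t)$, and $1-\ell(t)-\ell(1-t)$, with coefficients bounded by $G$. By Lemma~\ref{lem:1d}, its Lipschitz constant is $\lesssim G/\beta_k$. So $|v-\bar v_i|\ge G/2$ on a part of $\partial\Omega_i$ of area $\gtrsim\beta_k^2$. The trace embedding of $H^1(\Omega_i)$ into $L^4(\partial\Omega_i)$ gives
\[
\beta_kG^2\lesssim\|v-\bar v_i\|_{L^4(\partial\Omega_i)}^2\lesssim|v|_{H^1(\Omega_i)}^2 .
\]
This controls the difference of the means of two stiff cubes with a common vertex, and also the mean of a stiff cube that touches $\partial\Omega$. We sum along the chains of stiff cubes in the direction $(1,1,1)$, which have length at most $L$ and end at $\partial\Omega$:
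\begin{equation}\label{eq:coarse}
S(v)\lesssim L^2\beta_k^{-1}a(v,v).
\end{equation}

By \eqref{eq:test}--\eqref{eq:coarse}, every decomposition of $u$ satisfies
\[
k^2L^2a(u,u)\lesssim(k^2+L^2/\beta_k)\sum_{i\ge0}a(u_i,u_i).
\]
Hence $\kappa\gtrsim\min\{L^2,k^2\beta_k\}=k/(1+\log k)$.
\end{proof}

\section{Conclusion}

For constant coefficients and one layer of overlap, the GDSW condition number is bounded in terms of the degree and of how much interface lies in balls of radius up to $H$. The shape of the subdomains plays no further role. On John subdomains of comparable diameter, a bound of this kind survives arbitrary coefficient jumps between subdomains, also for compressible elasticity. In three dimensions, generous overlap does not restore a polylogarithmic bound on all John partitions, and Gauss--Lobatto nodes are preferable to equidistant ones when the coefficients jump.

The analysis is limited to finite elements on quasi-uniform meshes with Dirichlet conditions; virtual elements are not treated. For simplicial elements with coefficient jumps, the dependence on $k$ remains to be determined. We also do not know whether the product $(H/h)\log k$ in Corollary~\ref{cor}(b) is attained on John subdomains.

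\begin{thebibliography}{99}\small

\bibitem{ADM} G.~Acosta, R.~G. Dur\'an, and M.~A. Muschietti, \emph{Solutions of the divergence operator on John domains}, Adv. Math., 206 (2006), pp.~373--401.

\bibitem{AAAC} A.~Aguilar-Pineda, L.~F. Amey, A.~Angulo-Paniagua, and J.~G. Calvo, \emph{Coarse spaces for virtual element methods on irregular 3D subdomain decompositions}, arXiv:2512.07181, 2025.

\bibitem{AS} M.~Aizenman and B.~Simon, \emph{Brownian motion and Harnack inequality for Schr\"odinger operators}, Comm. Pure Appl. Math., 35 (1982), pp.~209--273.

\bibitem{BCMP} I.~Babu\v{s}ka, A.~Craig, J.~Mandel, and J.~Pitk\"aranta, \emph{Efficient preconditioning for the $p$-version finite element method in two dimensions}, SIAM J. Numer. Anal., 28 (1991), pp.~624--661.

\bibitem{BB} F.~Ben Belgacem, \emph{Polynomial extensions of compatible polynomial traces in three dimensions}, Comput. Methods Appl. Mech. Engrg., 116 (1994), pp.~235--241.

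\bibitem{BKLW2} T.~Bevilacqua, A.~Klawonn, M.~Lanser, and A.~Wasiak, \emph{Two-level additive Schwarz preconditioners with GDSW coarse spaces for high-order discretizations in 2D}, arXiv:2610.18502, 2026.

\bibitem{BKLW3} T.~Bevilacqua, A.~Klawonn, M.~Lanser, and A.~Wasiak, \emph{Two-level additive Schwarz preconditioners with GDSW coarse spaces for high-order discretizations in 3D}, arXiv:2611.03447, 2026.

\bibitem{Bre} S.~C. Brenner, \emph{Lower bounds for two-level additive Schwarz preconditioners with small overlap}, SIAM J. Sci. Comput., 21 (2000), pp.~1657--1669.

\bibitem{BV} M.~Brezina and P.~Van\v{e}k, \emph{A black-box iterative solver based on a two-level Schwarz method}, Computing, 63 (1999), pp.~233--263.

\bibitem{Cas} M.~A. Casarin, \emph{Quasi-optimal Schwarz methods for the conforming spectral element discretization}, SIAM J. Numer. Anal., 34 (1997), pp.~2482--2502.

\bibitem{DRS} L.~Diening, M.~R\r{u}\v{z}i\v{c}ka, and K.~Schumacher, \emph{A decomposition technique for John domains}, Ann. Acad. Sci. Fenn. Math., 35 (2010), pp.~87--114.

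\bibitem{DKWa} C.~R. Dohrmann, A.~Klawonn, and O.~B. Widlund, \emph{Domain decomposition for less regular subdomains: Overlapping Schwarz in two dimensions}, SIAM J. Numer. Anal., 46 (2008), pp.~2153--2168.

\bibitem{DKWb} C.~R. Dohrmann, A.~Klawonn, and O.~B. Widlund, \emph{A family of energy minimizing coarse spaces for overlapping Schwarz preconditioners}, in Domain Decomposition Methods in Science and Engineering XVII, Springer, 2008, pp.~247--254.

\bibitem{DW12} C.~R. Dohrmann and O.~B. Widlund, \emph{An alternative coarse space for irregular subdomains and an overlapping Schwarz algorithm for scalar elliptic problems in the plane}, SIAM J. Numer. Anal., 50 (2012), pp.~2522--2537.

\bibitem{DW17} C.~R. Dohrmann and O.~B. Widlund, \emph{On the design of small coarse spaces for domain decomposition algorithms}, SIAM J. Sci. Comput., 39 (2017), pp.~A1466--A1488.

\bibitem{DSW} M.~Dryja, B.~F. Smith, and O.~B. Widlund, \emph{Schwarz analysis of iterative substructuring algorithms for elliptic problems in three dimensions}, SIAM J. Numer. Anal., 31 (1994), pp.~1662--1694.

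\bibitem{Haj} P.~Haj{\l}asz, \emph{Sobolev inequalities, truncation method, and John domains}, in Papers on Analysis, Rep. Univ. Jyv\"askyl\"a Dep. Math. Stat. 83, 2001, pp.~109--126.

\bibitem{KK} G.~Karypis and V.~Kumar, \emph{A fast and high quality multilevel scheme for partitioning irregular graphs}, SIAM J. Sci. Comput., 20 (1998), pp.~359--392.

\bibitem{KRW} A.~Klawonn, O.~Rheinbach, and O.~B. Widlund, \emph{An analysis of a FETI--DP algorithm on irregular subdomains in the plane}, SIAM J. Numer. Anal., 46 (2008), pp.~2484--2504.

\bibitem{Mar} O.~Martio, \emph{John domains, bi-Lipschitz balls and Poincar\'e inequality}, Rev. Roumaine Math. Pures Appl., 33 (1988), pp.~107--112.

\bibitem{MS} R.~Mu\~noz-Sola, \emph{Polynomial liftings on a tetrahedron and applications to the $h$-$p$ version of the finite element method in three dimensions}, SIAM J. Numer. Anal., 34 (1997), pp.~282--314.

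\bibitem{Pav} L.~F. Pavarino, \emph{Additive Schwarz methods for the $p$-version finite element method}, Numer. Math., 66 (1994), pp.~493--515.

\bibitem{PW} L.~F. Pavarino and O.~B. Widlund, \emph{A polylogarithmic bound for an iterative substructuring method for spectral elements in three dimensions}, SIAM J. Numer. Anal., 33 (1996), pp.~1303--1335.

\bibitem{SMPZ} J.~Sch\"oberl, J.~M. Melenk, C.~Pechstein, and S.~Zaglmayr, \emph{Additive Schwarz preconditioning for $p$-version triangular and tetrahedral finite elements}, IMA J. Numer. Anal., 28 (2008), pp.~1--24.

\bibitem{Sze} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{TW} A.~Toselli and O.~B. Widlund, \emph{Domain Decomposition Methods: Algorithms and Theory}, Springer, 2005.

\bibitem{Wid} O.~B. Widlund, \emph{Accommodating irregular subdomains in domain decomposition theory}, in Domain Decomposition Methods in Science and Engineering XVIII, Springer, 2009, pp.~87--98.

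\end{thebibliography}

\end{document}
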